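# Towards the Price of Gradient Conflict: Matching Per-Task Bounds for Convex Multi-task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A task often performs worse in a shared model than on its own, and conflicting gradients are the usual explanation. We determine how much damage a given amount of conflict must cause, for convex losses and in the dimension-free worst case. Suppose that batch gradients of tasks $i$ and $j$ always have cosine at least $-C_{ij}$, where $\|C\|<1$, and that task $k$ is compared with its best single-task model of norm at most $B_k$. Define
$$\rho_k=\frac{[(I-C)^{-1}B]_k}{\sqrt{[(I-C)^{-1}]_{kk}}}.$$
For $G$-Lipschitz losses and $n_k$ independent examples of each task $k$, one shared model attains expected excess risk $O(G\rho_k/\sqrt{n_k})$ on all tasks at once. For large samples, no learner that eventually learns every task can improve this order on any one of them. The constants are universal, so gradient conflict replaces $B_k$ by $\rho_k$ in the single-task rate. The same replacement gives the optimal rate for smooth, separately realizable tasks. Up to a squared logarithm independent of the iteration count, it also gives the optimal rate of deterministic first-order optimization. For $\|C\|\ge1$, the damage can persist with unlimited data. Finally, for plain gradient flow, we bound negative transfer by the conflict observed during training, with the optimal coefficient for convex tasks.

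**Index Terms**—multi-task learning, task conflicts, gradient conflict, minimax rates

## I. Introduction

Multi-task learning (MTL) fits one model to several tasks. Sharing saves storage and computation, but it can leave a task worse off than single-task learning would. Methods such as PCGrad [2] and GradVac [3] respond by modifying gradients that point against each other.

Chai et al. [1] made the hypothesis behind these methods measurable. Their *Task Conflict Intensity* (TCI) is the risk of the joint model minus that of a single-task model. Their *Gradient Conflict Degree* (GCD) is one minus the cosine between two task gradients. In their experiments TCI grows with GCD, and a task deteriorates as more tasks are added. Their method, MoCoGrad, intervenes whenever GCD exceeds one.

Two questions remain. 1) A correlation does not say how much TCI a given pattern of GCD can produce, and other studies find the link to be weak [4], [5]. 2) It is not known how much of the damage a better algorithm could remove.

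We answer both questions in the worst case for convex tasks. The answer is one number per task, the *conflict radius* $\rho_k$. Our contributions are as follows.

- We give a learner with excess risk at most $4G\rho_k/\sqrt{n_k}$ on every task for Lipschitz losses with arbitrary label noise. The bound becomes $L\rho_k^2/n_k$ for $L$-smooth tasks that are each realizable. It assumes bounded batch conflict with $\|C\|<1$, but the learner does not need to know $C$.
- We prove matching lower bounds for every such $C$, every $B$ and every number of tasks. They apply, in high dimension and for large samples, to every learner that returns one model and eventually learns all tasks. In particular, they cover any gradient manipulation method with this property.
- For smooth convex optimization with $T$ gradient evaluations, we prove that the corresponding deterministic rate is $L\rho_k^2/T^2$, up to a squared logarithm independent of $T$.
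- For gradient flow on a convex task, we prove that TCI is at most half the integral of GCD weighted by the gradient norms. The coefficient is optimal at every angle strictly between $0$ and $\pi$.

## II. Related Work

### A. Gradient Conflict and Shared Models

The analysis of PCGrad [2] compares single steps. Du et al. [7] show that discarding conflicting auxiliary gradients preserves convergence. Hu et al. [8] prove convergence of a broad family of aggregation rules, with rates for a weighted sum of losses in the convex case. These results, like the regret bound in [1], do not compare each task's risk with its single-task risk. Kurin et al. [6] find empirically that a regularized sum of losses competes with specialized optimizers.

Aligned multi-objective optimization [9], [10] assumes a common minimizer and measures difficulty by the distance to it. Agarwal and Zhang [11] control the largest excess risk over a family of distributions. Evron et al. [12] relate forgetting in sequential linear regression to the angles between task subspaces.

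The closest geometric result is due to Kassabov [13]. He bounds the squared distance to an intersection of subspaces by a quadratic form $B^\top(I-C)^{-1}B$ in the individual distances. A bound of this kind gives every task the same radius, at least $\|B\|$. Our radius is specific to the task, and it equals $B_k$ when task $k$ has no conflict. To our knowledge, matching per-task rates in terms of gradient conflict were not previously known.

### B. Techniques Used in This Paper

Our statistical upper bound uses stability and leave-one-out arguments [14], [15]. The fast single-task rate for smooth losses is from [16]. Clipping the loss of an example against a reference model appears in DoReMi [17].

The optimization upper bound composes two accelerated methods [19], [20], as suggested in [21]. The optimization lower bound adapts the chain quadratic and resisting oracle described in [18]. Theorem 1 combines the Alekseev–Gröbner formula [23] with a Buzano-type inequality.

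## III. Task Conflicts Analysis

### A. Problem Formulation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $t_+=\max(t,0)$. Training starts at the origin.

**Definition 1 (Multi-input MTL).** There are $K\ge2$ tasks sharing a parameter $\theta\in\mathbb R^d$. Task $k$ has an unknown distribution carried by a set $\Xi_k$ and a loss $\ell_k(\theta;\xi)$ that is convex in $\theta$. Its risk is $\mathcal R_k(\theta)=\mathbb E\,\ell_k(\theta;\xi)$. A learner receives $n_k\ge1$ i.i.d. examples of each task, independently across tasks, and returns one $\theta$. Given radii $B=(B_1,\dots,B_K)\ge0$, the excess risk is
$$\mathcal E_k(\theta)=\mathcal R_k(\theta)-\min_{\|z\|\le B_k}\mathcal R_k(z).$$

We consider three settings.

- **(Lip)** Every loss is $G$-Lipschitz.
- **(Sm)** Every loss is nonnegative and $L$-smooth. Each task has a point $z_k$ with $\|z_k\|\le B_k$ and $\ell_k(z_k;\xi)=0$ for all $\xi\in\Xi_k$.
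- **(Opt)** Instead of examples, the learner gets $T$ queries, each returning the exact values and gradients of all risks. Each risk is differentiable and has a global minimizer of norm at most $B_k$. The sum of the risks is $L$-smooth.

**Definition 2 (TCI and GCD [1]).** For a joint model $\theta$ and a single-task model $z$, let $\mathrm{TCI}_k=\mathcal R_k(\theta)-\mathcal R_k(z)$. For vectors $g,u$, let $\mathrm{GCD}(g,u)=1-\cos\angle(g,u)$, with value $1$ if either vector is zero.

If $\|z\|\le B_k$, then $\mathrm{TCI}_k=\mathcal E_k(\theta)-\mathcal E_k(z)\le\mathcal E_k(\theta)$.

### B. The Conflict Radius

A *batch gradient* of task $k$ at $\theta$ is an average of subgradients of $\ell_k(\cdot;\xi)$ over a finite list of examples from $\Xi_k$, with repeats allowed. Let $C$ be a symmetric, entrywise nonnegative $K\times K$ matrix with zero diagonal.

**Assumption 1 (Bounded conflict).** At every $\theta$, batch gradients of distinct tasks satisfy $\mathrm{GCD}(g_i,g_j)\le1+C_{ij}$. Equivalently,
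$$\langle g_i,g_j\rangle\ge-C_{ij}\|g_i\|\|g_j\|.\tag{1}$$

By scaling and rational approximation, (1) extends to batches with arbitrary nonnegative weights. For linear predictors, it holds whenever the smallest principal angle between the feature spans of tasks $i$ and $j$ has cosine at most $C_{ij}$.

**Definition 3 (Conflict radius).** For $\|C\|<1$, put
$$\kappa=1-\|C\|,\qquad W=(I-C)^{-1}=\sum_{t\ge0}C^t,\qquad \rho_k=\rho_k(B)=\frac{(WB)_k}{\sqrt{W_{kk}}}.\tag{2}$$

The matrix $W$ is positive definite and entrywise nonnegative, with $W_{kk}\ge1$ and $\|W\|\le1/\kappa$. Hence $\rho_k\ge B_k$. We assume $\|C\|<1$ throughout Sections IV and V.

### C. Gradient Conflict as the Source of Task Conflicts

We first examine ordinary training, the subject of the correlation observed in [1]. The next theorem needs neither Assumption 1 nor convexity.

**Theorem 1.** *Let $f=\mathcal R_k$ be $C^2$ with bounded Hessian and $\nabla^2f\succeq-\nu I$, where $\nu\ge0$. Let joint training follow $\dot\theta=-g-u$, where $g=\nabla f(\theta)$ and $u(t)$ is any continuous contribution of the other tasks. Compare it at time $\tau$ with gradient flow on $f$ alone. Then*
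$$\mathrm{TCI}_k\le\frac12\int_0^\tau e^{2\nu(\tau-t)}\,\mathrm{GCD}(g,u)\,\|g\|\|u\|\,dt.\tag{3}$$
*Conversely, suppose a bounded measurable function $w$ satisfies $\mathrm{TCI}_k\le\int_0^\tau w(\mathrm{GCD}(g,u))\|g\|\|u\|\,dt$ for gradient flow on every sum of two convex $C^2$ tasks with bounded Hessians. Then $w(\gamma)\ge\gamma/2$ for all $\gamma\in(0,2)$.*

*Proof.* Let $\Psi_s$ be the gradient flow map of $f$, and let $J=D\Psi_{\tau-t}(\theta(t))$. The variational equation of the flow gives $\|J\|\le e^{\nu(\tau-t)}$ and $Jg=\nabla f(\Psi_{\tau-t}(\theta(t)))$. Therefore
$$\frac{d}{dt}\Psi_{\tau-t}(\theta(t))=Jg-J(g+u)=-Ju.$$
This curve joins the single-task model to the joint model, so
$$\mathrm{TCI}_k=-\int_0^\tau\langle Jg,Ju\rangle\,dt.$$
With $\Lambda=e^{2\nu(\tau-t)}$, we have $\|J^\top J-\frac\Lambda2I\|\le\frac\Lambda2$. Thus $-\langle Jg,Ju\rangle\le\frac\Lambda2(\|g\|\|u\|-\langle g,u\rangle)$, which proves (3).

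For the converse, take unit vectors $g_0,u_0$ with GCD equal to $\gamma$. The vectors $p_\pm=(g_0\pm u_0)/2$ are orthogonal. Choose a convex $C^2$ function $\chi$ with slope $1$ on $[-\|p_+\|^2,\infty)$ and slope $0$ on $(-\infty,-\|p_+\|^2-\epsilon^2]$. Let $\tau=1$, and let the two tasks be
$$f(\theta)=\langle p_-,\theta\rangle+\chi(\langle p_+,\theta\rangle)\qquad\text{and}\qquad\epsilon\langle u_0,\theta\rangle.$$
Single-task training ends at $-g_0$. Relative to this point, joint training raises the linear term of $f$ by $-\epsilon\langle p_-,u_0\rangle=\epsilon\gamma/2$. It lowers the other term by at most $\epsilon^2$. Hence $\mathrm{TCI}_k\ge\epsilon\gamma/2-\epsilon^2$.

The joint run has $g=g_0$ until time $1/(1+\epsilon)$, and $\|g\|\le1$ afterwards. The proposed bound therefore equals $\epsilon w(\gamma)+O(\epsilon^2)$. Let $\epsilon\to0$. □

Plain training can thus be harmed at acute angles, where PCGrad and MoCoGrad do not intervene. We next show that a suitable learner loses more than a constant factor in its worst-case rate only through the part of GCD above one.

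## IV. Methodology

### A. Preliminaries

When the displacement from initialization is proportional to the negative total gradient, the angles at that single point control every task separately.

**Lemma 1.** *Let $F_1,\dots,F_K$ be convex, with global minimizers $z_j$ satisfying $\|z_j\|\le B_j$. Suppose $g_j\in\partial F_j(\theta)$ satisfy (1), and that*
$$\Big\|\lambda\theta+\sum_jg_j\Big\|\le\lambda\epsilon$$
*for some $\lambda>0$ and $\epsilon\ge0$. Then, for every $k$,*
$$F_k(\theta)-F_k(z_k)\le\frac\lambda4\,\rho_k(B+\epsilon\mathbf 1)^2.\tag{4}$$
*If $\epsilon=0$, then also $\|\theta\|^2\le B^\top WB$.*

*Proof.* Put $a_j=\|g_j\|/\lambda$, $B'=B+\epsilon\mathbf 1$ and $\delta=B'-(I-C)a$. Write $\theta=-\sum_ig_i/\lambda+\eta$ with $\|\eta\|\le\epsilon$. Convexity and (1) give
$$0\le F_j(\theta)-F_j(z_j)\le\langle g_j,\theta-z_j\rangle\le\lambda a_j\big(-a_j+(Ca)_j+\epsilon+B_j\big)=\lambda a_j\delta_j.\tag{5}$$
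If $a_j>0$, this shows $\delta_j\ge0$. If $a_j=0$, then $\delta_j=B'_j+(Ca)_j\ge0$ as well.

Since $a=W(B'-\delta)$ and $W$ is entrywise nonnegative,
$$a_k\le(WB')_k-W_{kk}\delta_k.$$
Multiplying by $\delta_k$ and maximizing the resulting quadratic yields $a_k\delta_k\le(WB')_k^2/(4W_{kk})$. Together with (5), this proves (4).

Now let $\epsilon=0$. Then $a\le WB$ entrywise, and (5) gives $-\langle g_j,\theta\rangle\le\|g_j\|B_j$. Hence $\|\theta\|^2=-\sum_j\langle g_j,\theta\rangle/\lambda\le a^\top B\le B^\top WB$. □

### B. Reference-Calibrated Learning

Lemma 1 needs each $z_j$ to minimize $F_j$ globally. With noisy labels, a good single-task model need not minimize the training loss. We restore this property by charging an example only when the joint model does worse on it than the single-task model.

**Algorithm 1: Reference-Calibrated Learning (RefCal)**

1. In setting (Lip), train a model $z_j$ on $\lceil n_j/2\rceil$ examples of task $j$, using averaged stochastic gradient descent projected onto the ball of radius $B_j$. Let $S_j$ contain the remaining examples, and set
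$$r_j(\theta;\xi)=\big(\ell_j(\theta;\xi)-\ell_j(z_j;\xi)\big)_+/G.$$
2. In setting (Sm), let $S_j$ contain all examples of task $j$, and set $r_j=\sqrt{2\ell_j/L}$.
3. Return the minimizer $\hat\theta$ of
$$\Phi(\theta)=\frac12\|\theta\|^2+\frac12\sum_{j=1}^K\sum_{\xi\in S_j}r_j(\theta;\xi)^2.$$

### C. Theoretical Analysis

**Theorem 2 (Statistical upper bounds).** *Under Assumption 1, the output of RefCal satisfies the following bounds for every task $k$.*

*(a) In setting (Lip), $\mathbb E\,\mathrm{TCI}_k\le2G\rho_k/\sqrt{n_k}$ relative to $z_k$, and $\mathbb E\,\mathcal E_k(\hat\theta)\le4G\rho_k/\sqrt{n_k}$.*

*(b) In setting (Sm), $\mathbb E\,\mathcal E_k(\hat\theta)\le L\rho_k^2/(n_k+1)$.*

*Proof.* In both settings, $r_j(\cdot;\xi)$ has three properties:

- It is nonnegative, 1-Lipschitz and zero at $z_j$.
- The function $r_j^2/2$ is convex.
- Every subgradient of $r_j^2/2$ has norm at most $r_j$ and is a nonnegative multiple of a subgradient of $\ell_j$.

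In (Lip), these follow from the definition and the chain rule $\partial(r_j^2/2)=(r_j/G)\partial\ell_j$. In (Sm), they follow from $\|\nabla\ell_j\|^2\le2L\ell_j$, which holds for every nonnegative $L$-smooth function.

Condition on the models $z_j$, which are independent of the samples $S_j$. Add a fresh example $\xi_0$ to $S_k$, and let $\theta^+$ minimize the enlarged objective. Apply Lemma 1 at $\theta^+$ with $\lambda=1$, $\epsilon=0$, and $F_j$ equal to the sum of $r_j^2/2$ over the examples of task $j$. This gives
$$\sum_{\xi\in S_k\cup\{\xi_0\}}r_k(\theta^+;\xi)^2\le\frac{\rho_k^2}{2},\tag{6}$$
where examples are counted with multiplicity. These examples are exchangeable, and $\theta^+$ is a symmetric function of them. Hence
$$\mathbb E\,r_k(\theta^+;\xi_0)^2\le\frac{\rho_k^2}{2(|S_k|+1)}.$$

By optimality of $\theta^+$, the original objective $\Phi$ has a subgradient there of norm at most $r_k(\theta^+;\xi_0)$. Since $\Phi$ is 1-strongly convex, $\|\hat\theta-\theta^+\|\le r_k(\theta^+;\xi_0)$. The Lipschitz property then gives $r_k(\hat\theta;\xi_0)\le2r_k(\theta^+;\xi_0)$, so
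$$\mathbb E\,r_k(\hat\theta;\xi_0)^2\le\frac{2\rho_k^2}{|S_k|+1}.\tag{7}$$

The example $\xi_0$ is independent of $\hat\theta$. In (Sm), multiplying (7) by $L/2$ therefore proves (b).

In (Lip), we have $|S_k|+1\ge n_k/2$. Jensen's inequality gives
$$\mathbb E\,\mathrm{TCI}_k\le G\,\mathbb E\,r_k(\hat\theta;\xi_0)\le2G\rho_k/\sqrt{n_k}.$$
Averaged projected stochastic gradient descent on $t$ examples, with step size $B_k/(G\sqrt t)$, has expected excess risk at most $GB_k/\sqrt t$ [22, Ch. 14]. Thus $\mathbb E\,\mathcal E_k(z_k)\le\sqrt2\,G\rho_k/\sqrt{n_k}$. Adding the two bounds proves (a). □

For optimization, we use two published results. Let $\Phi$ be convex and $H$-smooth with minimizer $\theta^*$. Starting from $x$ and using $N$ gradients:

- The accelerated gradient method [19] returns $x'$ with $\Phi(x')-\Phi(\theta^*)\le2H\|x-\theta^*\|^2/(N+1)^2$.
- OGM-G [20] returns $x'$ with $\|\nabla\Phi(x')\|^2\le4H(\Phi(x)-\Phi(\theta^*))/(N+1)^2$.

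**Theorem 3 (Optimization upper bound).** *Consider setting (Opt) under Assumption 1. For integers $P\ge1$ and $T\ge6P$, a deterministic method using at most $T$ gradients of the summed risk returns $\theta$ with*
$$\mathcal E_k(\theta)\le\frac{12P^2L}{T^2}\Big(\rho_k+2^{-P}\frac{\sqrt K\,\|B\|}{\kappa}\Big)^2\qquad\text{for every }k.\tag{8}$$

*Proof.* Put $N=\lfloor T/(2P)\rfloor\ge3$ and $\lambda=12L/(N+1)^2\le L$. The function $\Phi=\sum_j\mathcal R_j+\lambda\|\cdot\|^2/2$ is $2L$-smooth and $\lambda$-strongly convex. By Lemma 1, its minimizer satisfies $\|\theta^*\|\le\|B\|/\sqrt\kappa$.

One stage runs $N$ steps of each of the two methods, in the order listed. It maps $x$ to a point $x'$ with
$$\lambda\|x'-\theta^*\|\le\|\nabla\Phi(x')\|\le\frac{4\sqrt2\,L}{(N+1)^2}\|x-\theta^*\|\le\frac\lambda2\|x-\theta^*\|.$$
After $P$ stages from the origin, Lemma 1 applies with $\epsilon=2^{-P}\|B\|/\sqrt\kappa$.

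Cauchy–Schwarz in the inner product defined by $W$ gives
$$\rho_k(\mathbf 1)\le\sqrt{\mathbf 1^\top W\mathbf 1}\le\sqrt{K/\kappa}.$$
Since $\rho_k(\cdot)$ is linear and $\lambda/4\le12P^2L/T^2$, inequality (4) proves (8). □

## V. Lower Bounds

A learner can protect one task by ignoring all the others. The lower bounds therefore take the form of trade-offs: either task $k$ pays for the full radius $\rho_k$, or the other tasks retain an error that does not vanish with the budget.

### A. Hard Tasks

Fix a task $k$ and an integer $m\ge W_{kk}$. Put $s=1/W_{kk}$ and $y_j=sW_{jk}\ge0$, so that $y_k=1$.

Since $I-C$ is positive definite, there are unit vectors $b_j$, for $j\ne k$, with $\langle b_i,b_j\rangle=-C_{ij}$ when $i\neq j$. Let $b=\sum_{j\ne k}y_jb_j$. Let $e_1,\dots,e_m$ be any orthonormal vectors orthogonal to all the $b_j$. Define
$$v_j(\theta)=(B_j-\langle b_j,\theta\rangle)_+,\qquad h(\theta)=\frac{B_k+\langle b,\theta\rangle}{\sqrt s},\qquad q_i(\theta)=\langle e_i,\theta\rangle+\frac{h(\theta)}{\sqrt m}.$$

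Each task $j\ne k$ will penalize $v_j$, and task $k$ will penalize the $q_i$. Learning the other tasks forces $h$ to be large. Task $k$ can compensate only by moving along all $m$ directions $e_i$, which the learner has to discover.

**Lemma 2.** *The construction has the following properties.*

*(i) Each $v_j$ vanishes at a point of norm $B_j$. All the $q_i$ vanish at a common point of norm $B_k$.*

*(ii) Assumption 1 holds if the subgradients of each task $j\ne k$ are nonnegative multiples of $-b_j$ and those of task $k$ lie in the span of the $\nabla q_i$.*

*(iii) For every $\theta$, we have $\rho_k\le|h(\theta)|+\|v(\theta)\|/\sqrt\kappa$.*

*(iv) We have $\|\nabla h\|^2\le m$ and $\|\nabla q_i\|^2\le2$.*

*Proof.* The vector $(I-C)y$ has entry $s$ in position $k$ and zeros elsewhere. Reading off its entries and using $y^\top(I-C)y=s$, we obtain
$$\langle b,b_j\rangle=C_{jk},\qquad\|b\|^2=1-s,\qquad\kappa\|y\|^2\le s.$$
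Also $y^\top B=\sqrt s\,\rho_k$ by (2).

(i) The function $v_j$ vanishes at $B_jb_j$. The point $z=-B_k\big(b+\sqrt{s/m}\sum_ie_i\big)$ has norm $B_k$ and satisfies $h(z)=B_k\sqrt s$. Hence every $q_i(z)=0$.

(ii) Pairs not involving $k$ satisfy (1) by construction. Let
$$g=\sum_i\alpha_i\nabla q_i=\sum_i\alpha_ie_i+tb,\qquad t=\frac{\sum_i\alpha_i}{\sqrt{ms}}.$$
Cauchy–Schwarz gives $\|g\|^2\ge st^2+(1-s)t^2=t^2$. Thus $|\langle g,b_j\rangle|=|t|C_{jk}\le C_{jk}\|g\|$.

(iii) Since $y\ge0$,
$$\sqrt s\,h(\theta)=y^\top B-\sum_{j\ne k}y_j(B_j-\langle b_j,\theta\rangle)\ge\sqrt s\,\rho_k-\sqrt{s/\kappa}\,\|v(\theta)\|.$$

(iv) We have $\|\nabla h\|^2=(1-s)/s\le m$, and $\nabla h$ is orthogonal to each $e_i$. □

### B. Results for Statistical Learning

**Theorem 4.** *Fix $k$ and sample sizes with $n_k\ge W_{kk}$. For every learner, possibly randomized, there is an instance of (Lip) in dimension $K+2n_k$ that satisfies Assumption 1 and has*
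$$4\sqrt{n_k}\;\mathbb E\,\mathcal E_k+\frac1{\sqrt\kappa}\sum_{j\ne k}\mathbb E\,\mathcal E_j\ \ge\ G\rho_k.\tag{9}$$
*There is likewise an instance of (Sm) with*
$$32n_k\,\mathbb E\,\mathcal E_k+\frac4\kappa\sum_{j\ne k}\mathbb E\,\mathcal E_j\ \ge\ L\rho_k^2.\tag{10}$$
*Both statements hold even if the learner knows $C$, $B$ and all the other tasks exactly.*

*Proof.* Take $m=2n_k$. Fix orthonormal vectors $\bar e_i$ orthogonal to the $b_j$, and set $e_i=\sigma_i\bar e_i$ with independent uniform signs $\sigma_i$. An example of task $k$ is a pair $(i,\sigma_i)$ with $i$ uniform in $\{1,\dots,m\}$. Every other task has a single example. The losses are

| Setting | Task $k$, example $(i,\sigma_i)$ | Task $j\ne k$ |
|---|---|---|
| (Lip) | $G\lvert q_i\rvert/\sqrt2$ | $Gv_j$ |
| (Sm) | $Lq_i^2/4$ | $Lv_j^2/2$ |

By Lemma 2, every choice of signs gives an instance of the stated setting that satisfies Assumption 1. Each task has optimal risk zero in its own ball.

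Condition on the sample and on the learner's randomness, which fixes its output $\theta$. At least $m/2$ indices are unseen, and their signs are still uniform. For each such index, $q_i(\theta)$ has conditional mean $h(\theta)/\sqrt m$. Jensen's inequality gives, in the two settings respectively,
$$\mathbb E\,\mathcal E_k\ge\frac{G\,\mathbb E|h|}{4\sqrt{n_k}},\qquad\mathbb E\,\mathcal E_k\ge\frac{L\,\mathbb Eh^2}{16n_k}.$$

Lemma 2(iii) implies
$$\rho_k\le|h|+\frac1{\sqrt\kappa}\sum_{j\ne k}v_j,\qquad\rho_k^2\le2h^2+\frac2\kappa\|v\|^2.\tag{11}$$
Taking expectations proves (9) and (10) on average over the signs. Each inequality therefore holds for some fixed choice of signs. □

### C. Results for Optimization

**Theorem 5.** *Fix $k$ and $T\ge W_{kk}$. For every deterministic method, there is an instance of (Opt) in dimension $K+2T+1$ that satisfies Assumption 1 and has*
$$32(T+1)^2\,\mathcal E_k+\frac{16}\kappa\sum_{j\ne k}\mathcal E_j\ \ge\ L\rho_k^2.\tag{12}$$

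*Proof.* Take $m=T+1$, and define
$$\mathcal R_k=\frac L{16}\Big(q_1^2+\sum_{i=1}^{m-1}(q_{i+1}-q_i)^2\Big),\qquad\mathcal R_j=\frac L8v_j^2\quad(j\ne k).$$

We first check smoothness. Put $x_0=-\langle\nabla h,\theta\rangle/\sqrt m$ and $x_i=\langle e_i,\theta\rangle$. By Lemma 2(iv), the quadratic part of the bracket satisfies
$$\sum_{i=0}^{m-1}(x_{i+1}-x_i)^2\le4\sum_{i=0}^mx_i^2\le4\|\theta\|^2.$$
Hence $\mathcal R_k$ is $L/2$-smooth. The Gram matrix of the $b_j$ has norm at most $2$, so $\sum_{j\ne k}\mathcal R_j$ is also $L/2$-smooth. Lemma 2(i) and (ii) give the remaining conditions.

Let $\theta^{(1)},\dots,\theta^{(T)}$ be the queries and $\theta^{(m)}$ the output. Once $\theta^{(t)}$ is chosen, select a unit vector $e_t$ orthogonal to the $b_j$, to the earlier $e_i$, and to $\theta^{(1)},\dots,\theta^{(t)}$. There are at most $K+2T$ constraints, so this is possible.

We then have $\langle e_i,\theta^{(t)}\rangle=0$ for all $i\ge t$. Since $q_{i+1}-q_i=x_{i+1}-x_i$, the answer to query $t$ depends on the $e_i$ only through $e_1,\dots,e_t$. All answers are therefore consistent with the final instance.

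At the output, $q_m=h/\sqrt m$. Telescoping and Cauchy–Schwarz give
$$\mathcal E_k\ge\frac{Lq_m^2}{16m}=\frac{Lh^2}{16m^2}.$$
The second inequality of (11) now proves (12). □

### D. The Optimal Rates

Fix $C$, $B$ and a setting. The *worst case* ranges over all dimensions and all instances of that setting that satisfy Assumption 1. Call a learner *consistent* if its worst-case expected excess risk on each task is at most $o(1)$ as $\min_jn_j\to\infty$, or as $T\to\infty$.

**Corollary 1.** *Suppose $\|C\|<1$ and all $\rho_j>0$, and let*
$$P=\Big\lceil\log_2\frac{\sqrt K\,\|B\|}{\kappa\min_j\rho_j}\Big\rceil.$$
*For all sufficiently large budgets, the worst-case expected excess risk of each task $k$ obeys the following bounds. Methods in (Opt) are deterministic.*

| Setting | Lower bound for every consistent learner | Attained for all $k$ by one learner |
|---|---|---|
| (Lip) | $G\rho_k/(8\sqrt{n_k})$ | $4G\rho_k/\sqrt{n_k}$ |
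| (Sm) | $L\rho_k^2/(64n_k)$ | $L\rho_k^2/n_k$ |
| (Opt) | $L\rho_k^2/(64(T+1)^2)$ | $48P^2L\rho_k^2/T^2$ |

*Proof.* The upper bounds are Theorems 2 and 3. For a consistent learner, the second term on the left of (9), (10) or (12) is eventually at most half the right side. This gives the lower bounds. □

Sharing a model thus multiplies the worst-case sample requirement of task $k$ by $\Theta((\rho_k/B_k)^2)$. Learning the other tasks more slowly does not reduce this factor.

The corollary also bounds TCI itself. In (Lip), compare any consistent learner with averaged projected gradient descent on all $n_k$ examples of task $k$. For large samples, its worst-case expected TCI is at least $G(\rho_k/8-B_k)/\sqrt{n_k}$. The best achievable TCI is therefore $\Theta(G\rho_k/\sqrt{n_k})$ whenever $\rho_k\ge16B_k$.

## VI. Analysis

### A. The Threshold on Total Conflict

The condition $\|C\|<1$ cannot be weakened.

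**Proposition 1.** *If $\|C\|\ge1$, some instance of (Lip) satisfies Assumption 1 and has $\max_j\mathcal E_j(\theta)\ge G\min_jB_j$ for every $\theta$.*

*Proof.* Take unit vectors $b_1,\dots,b_K$ with Gram matrix $I-C/\|C\|$, and let $\ell_j=G(B_j-\langle b_j,\theta\rangle)_+$. Assumption 1 holds, and each task has optimal risk zero. Let $\pi\ge0$ be a Perron eigenvector of $C$ whose entries sum to one. Then $\sum_j\pi_jb_j=0$, so $\sum_j\pi_j\mathcal E_j(\theta)\ge G\pi^\top B$. □

### B. Effects of Adding Tasks

Let $c$ be column $k$ of $C$ without its diagonal entry. Let $W'=(I-C_{-k})^{-1}$, where the subscript removes task $k$. Block inversion gives
$$\rho_k=\frac{B_k+c^\top W'B_{-k}}{\sqrt{1-c^\top W'c}}.$$
The Neumann series for $W'$ shows that $\rho_k$ is nondecreasing in every entry of $C$. Adding a task therefore never lowers it, in line with the trend reported in [1]. Three cases illustrate the formula.

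- **Two tasks.** With $C_{12}=\alpha$, we get $\rho_1=(B_1+\alpha B_2)/\sqrt{1-\alpha^2}$. A slight conflict with a hard task can cost more than a strong conflict with an easy one. This is one reason why GCD alone may predict TCI poorly [4].
- **Equal tasks.** If all conflicts equal $\alpha<1/(K-1)$ and all radii agree, then
$$\frac{\rho_k^2}{B_k^2}=\frac{1+\alpha}{(1-(K-1)\alpha)(1-(K-2)\alpha)}.$$
- **Indirect conflict.** Let $C_{12}=C_{23}=\alpha<1/\sqrt2$, $C_{13}=0$ and $B_1=B_2=0$. Then
$$\rho_1=\frac{\alpha^2B_3}{\sqrt{(1-\alpha^2)(1-2\alpha^2)}}.$$
Task 1 inherits difficulty from task 3, although their gradients never conflict.

### C. Scope of the Assumptions

The proof of (7) uses (1) only for $K$ vectors at the single point $\theta^+$. Without Assumption 1, inequality (7) therefore still holds with $\rho_k^2$ replaced by its expectation under the measured matrix $\hat C_{ij}=(\mathrm{GCD}(g_i,g_j)-1)_+$. Here the radius is taken to be infinite when $\|\hat C\|\ge1$.

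The minimax results concern convex losses, independently sampled tasks and one shared parameter vector. They limit conflict without promising similarity, so they do not quantify positive transfer. We do not determine whether the factor $P^2$ in (Opt) is necessary.

## VII. Conclusions

For convex tasks with bounded batch conflict and $\|C\|<1$, the worst-case cost of sharing a model is to replace each task's own radius by its conflict radius. The statistical bounds match up to universal constants for every such conflict pattern, and one regularized learner attains them on all tasks at once. Gradient conflict can therefore force negative transfer on every consistent learner, including those that manipulate gradients.
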